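# Two Sigmoidal Hidden Layers Reach the Counting Bound for Lipschitz Functions of Three or More Variables

Claude

*Autonomous unpublished manuscript*

**We show that for $n\ge3$ and any sigmoidal function, every Lipschitz function on the $n$-dimensional cube can be approximated uniformly within $\epsilon$ by a network with two hidden layers and $O\big(\epsilon^{-n/2}/\sqrt{\log(1/\epsilon)}\big)$ units. In the worst case no smaller order is possible with threshold units at any depth, with ReLU units at any fixed depth, or with logistic units and polynomially bounded weights at any fixed depth. In each of these cases one hidden layer needs at least the square of this order. The same holds for Hölder smoothness $r$, with exponent $n/(2r)$, when $r<n/2$; for ReLU units it holds when $r<n$, and for logistic units for every $r>0$.**

Kůrková (1991, 1992) turned the superposition theorem of Kolmogorov (1957) into a construction of networks with two hidden layers and an arbitrary sigmoidal nonlinearity. Her proof also counts the hidden units. For a Lipschitz function of $n$ variables and accuracy $\epsilon$, it uses $O(\epsilon^{-n-2})$ of them. She asked for finer estimates, for the properties of a function that govern this number, and whether a second hidden layer can reduce it substantially.

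Counting suggests how much one may hope for. A function of smoothness $r$ takes on the order of $\epsilon^{-n/r}$ bits to specify within $\epsilon$ (Kolmogorov and Tikhomirov 1959). A network with $N$ units has $O(N^2)$ weights, and for the usual nonlinearities each weight contributes $O(\log(1/\epsilon))$ bits. The number of units should therefore be at least of the order

$$N_r(\epsilon)=\left(\frac{\epsilon^{-n/r}}{\log(1/\epsilon)}\right)^{1/2}\tag{1.1}$$

We shall show that for $n\ge3$, in the ranges of $r$ stated above, two hidden layers attain this bound.

A sigmoidal function is any $\sigma:\mathbb R\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. It need not be continuous or monotone. Three examples are the threshold function $\mathbf 1\{t\ge0\}$, the ramp $\min(1,\max(0,t))$, and the logistic function $1/(1+e^{-t})$. In a network of type $\sigma$, every hidden unit applies $\sigma$ to an affine function of the preceding layer, and the output is an affine function of the last hidden layer. A ramp is a difference of two ReLU functions $\max(0,t)$, so upper estimates for the ramp hold for ReLU units after doubling.

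Following Kůrková, we call $\sum_{i=1}^K c_i\sigma(a_it+b_i)$ a staircase-like function with $K$ terms. For a positive integer $s$, we say that $\sigma$ has *order* $s$ if every compactly supported $h\in C^{s+1}(\mathbb R)$ has the following property. For all $\eta\in(0,1]$ and $\theta>0$ there is a staircase-like function $\tilde h$ with at most $C_h\eta^{-1/s}$ terms such that

$$|\tilde h(t)-h(t)|\le\frac{\eta}{1+t^2}+\theta\qquad(t\in\mathbb R)\tag{1.2}$$

Every sigmoidal function has order 1, the ramp has order 2, and the logistic function has every order (Lemma 1).

Distances in $\mathbb R^n$ are taken in the maximum norm. Write $r=r'+r''$ with $r'$ an integer and $0<r''\le1$. The class $\mathcal H_r$ consists of the functions on $\mathbb R^n$ whose derivatives of orders $0,\dots,r'$ are bounded by 1 and whose derivatives of order $r'$ are Hölder continuous with exponent $r''$ and constant 1. Errors are measured in the supremum norm on $[0,1]^n$.

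The idea of the construction is as follows. After a multiscale expansion, it suffices to put a small bump at each point of an arbitrary subset of a grid. We cut the grid into columns and group the columns into sparse families. Each family resembles one of Kolmogorov's systems of boxes separated by gaps. His inner sums $\sum_p\psi_p(x_p)$ can give the boxes distinct values, but have too few parameters to give them *prescribed* values. We gain the missing parameters from slanted staircases whose jumps lie in the gaps. Because the slopes are rational, all families can share the same first-layer units.

Each outer term serves one family and carries a fixed random pattern of bumps. The value prescribed on a column tells the term which short piece of its pattern to display there. One term thus supplies a logarithmic number of bits to every column of its family. Finally, an alternating sum cancels whatever the term would produce in the gaps, which makes the approximation uniform without further layers.

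**Theorem 1.** *Let $n\ge3$, let $\sigma$ be a sigmoidal function of order $s$, and let $r>0$, $r\ne sn/2$. There is a constant $C$ such that for every $\epsilon\in(0,1/2)$, every $f\in\mathcal H_r$ is approximated within $\epsilon$ by a network of type $\sigma$ with two hidden layers and at most*

$$C\,N_r(\epsilon)\ \text{ units if } r<sn/2,\qquad C\,\epsilon^{-1/s}\ \text{ units if } r>sn/2$$

*Only the weights and biases of the second hidden layer depend on $f$. For the threshold function $(s=1)$, the ramp $(s=2)$, and the logistic function (any $s$), all weights and biases are at most $\epsilon^{-C}$ in absolute value.*

**Theorem 2.** *Let $n\ge3$ and let $\sigma$ be any sigmoidal function. There is a constant $C$ such that for every $N\ge2$, every continuous $f:[0,1]^n\to\mathbb R$ with modulus of continuity $\omega_f$ is approximated within*

$$C\,\omega_f\big((N^2\log N)^{-1/n}\big)$$

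*by a network of type $\sigma$ with two hidden layers and at most $N$ hidden units.*

**Theorem 3.** *Fix $n\ge3$, $r>0$, an integer $L\ge1$ and $\gamma>0$. Consider one of the following kinds of networks:*

1. *threshold units, any number of hidden layers, and any weights;*
2. *ReLU or ramp units, $L$ hidden layers, and any weights;*
3. *a fixed Lipschitz sigmoidal function, $L$ hidden layers, and weights and biases bounded by $\epsilon^{-\gamma}$.*

*There is $c>0$ such that for all small $\epsilon$, if every $f\in\mathcal H_r$ is approximated within $\epsilon$ by such a network with at most $N$ hidden units, then $N\ge cN_r(\epsilon)$. With only one hidden layer, $N\ge cN_r(\epsilon)^2$. For the first kind, also $N\ge c/\epsilon$.*

Theorem 3 is a standard counting argument, included to show that Theorem 1 is sharp. For threshold networks the two theorems determine the order of the number of units for every $r\ne n/2$. It is $\max(N_r(\epsilon),1/\epsilon)$, and layers beyond the second do not improve it. They also show that $r<n/2$ is exactly the range in which $O(N_r(\epsilon))$ units suffice for *every* sigmoidal function. A lower bound valid for every sigmoidal function cannot exist, since Maiorov and Pinkus (1999) constructed one for which two hidden layers of fixed size approximate every continuous function.

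With one hidden layer of logistic units, $O(\epsilon^{-n/r})$ units suffice (Mhaskar 1996). The estimate of De Ryck *et al.* (2021) for two tanh layers has the same exponent. The closest results with the halved exponent concern deeper ReLU networks. Shen *et al.* (2019) obtained it for $r\le1$ in the $L^1$ norm with three hidden layers, or two when $n=1$. Shen *et al.* (2022) obtained the uniform rate of Theorem 2 with a depth growing linearly in $n$, and Lu *et al.* (2021) treated higher smoothness up to logarithmic factors. Theorems 1 and 2 bring the depth down to two, the least possible, and apply to all sigmoidal functions.

For *finite* sets of inputs the square root is classical, both for Boolean threshold circuits (Nechiporuk 1964; Lupanov 1973) and for interpolation with two hidden layers (Huang 2003; Yun *et al.* 2019). Those constructions need no control between the data points. We gain the logarithm by storing permutations in the weights, an idea taken from Maass (1994).

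We turn to the proofs. We write $[t]=\{0,\dots,t-1\}$. The constants $c$ and $C$ may change from line to line.

**Lemma 1.** *Every sigmoidal function has order 1, the ramp has order 2, and the logistic function has every order. For the threshold function, the ramp, and the logistic function, with these orders, the parameters of $\tilde h$ can be bounded by $C\eta^{-C}$, independently of $\theta$.*

*Proof.* Let $h$ be supported in $[-b,b]$, where $b\ge1$. For $\delta\in(0,1]$ put $t_i=i\delta$ and $\Delta_i=h(t_i)-h(t_{i-1})$. Only $O(1/\delta)$ of the $\Delta_i$ are nonzero, and each is $O(\delta)$. The function $\sum\Delta_i\mathbf 1\{t\ge t_i\}$ is within $O(\delta)$ of $h$ and vanishes for $|t|>b+1$.

Replace its steps by $\sigma(\kappa(t-t_i))$. At a given $t$, at most one $t_i$ is closer than $\delta/2$. Its term changes by $O(\delta)$, and not at all if $|t|>b+2$. The other terms change by at most $\theta$ in total when $\kappa$ is large. Taking $\delta=c\eta$ gives order 1. For the threshold function no replacement is needed. For the ramp, use the piecewise linear interpolant at the $t_i$, whose error is $O(\delta^2)$.

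For the logistic function, $K_0(t)=\sigma(t+1)-\sigma(t)$ is a Schwartz function with integral 1. The $j$th moment of $K_0(t-i)$ is a monic polynomial of degree $j$ in $i$. Hence some linear combination $K$ of these translates, $0\le i\le s$, has integral 1 and vanishing moments of orders $1,\dots,s$. Put $Q=\lceil\delta^{-1/s}\rceil$ and

$$\tilde h(t)=\frac1Q\sum_{i\in\mathbb Z}h(\delta i/Q)\,K(t/\delta-i/Q)$$

By Poisson summation, for $0\le j\le s$ and every $D$, uniformly in $x$,

$$\frac1Q\sum_i(x-i/Q)^jK(x-i/Q)=\mathbf 1\{j=0\}+O(Q^{-D})$$

Taylor expansion of $h$ at $t$ now gives $|\tilde h-h|=O(\delta^{s+1})$. For $|t|\ge2b$, the decay of $K$ gives $|\tilde h(t)|=O(\delta^{s+1}t^{-2})$. There are $O(Q/\delta)=O(\delta^{-(s+1)/s})$ terms, so we take $\delta^{s+1}=c\eta$. The bounds on the parameters are visible in each construction. ∎

The next lemma prescribes values on a lattice by slanted functions of moderate size. It uses the paving theorem of Marcus *et al.* (2015) in this form: *there is an absolute constant $r_0$ such that the indices of any Hermitian matrix with zero diagonal and norm at most 1 can be partitioned into at most $r_0$ sets whose principal submatrices have norm at most $1/4$.*

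**Lemma 2.** *Let $n\ge3$ and let $q,M$ be positive integers. The set $[M]$ can be partitioned into at most $r_0$ sets $A$ with the following property. Every real function $g$ on $[q]^{n-2}\times A$ has a representation*

$$g(k,v)=\sum_{a\in\mathbb Z^{n-2},\ \|a\|_\infty<5q}g_a(v-a\cdot k)\tag{1.3}$$

*where the $g_a:\mathbb Z\to\mathbb R$ vanish for $|t|>M+5nq^2$ and satisfy $|g_a(t)|\le2\|g\|_2$.*

*Proof.* Write $e(t)=e^{2\pi it}$. Let $E$ be the set of $\alpha\in[0,1]$ such that each of $\alpha,2\alpha,\dots,(q-1)\alpha$ is at distance at least $1/(4q)$ from $\mathbb Z$. Each condition removes measure $1/(2q)$, so $|E|\ge1/2$.

For $\alpha\in E$ the points $k\alpha$, $k\in[q]$, are $1/(4q)$-separated modulo 1, and we argue as in Ingham (1936). The Fejér kernel

$$\sum_{|a|<5q}\left(1-\frac{|a|}{5q}\right)e(ax)$$

is nonnegative, equals $5q$ at zero, and is at most $1/(20q\operatorname{dist}(x,\mathbb Z)^2)$. Its values at the points $(k-k')\alpha$ therefore form a matrix with diagonal $5q$ and off-diagonal row sums at most

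$$2\sum_{i\ge1}\frac{16q^2}{20q\,i^2}<3q$$

It follows that $\sum_{|a|<5q}|\sum_ku_ke(-\alpha ak)|^2\ge\sum_k|u_k|^2$ for all complex $u_k$. Applying this in each coordinate gives

$$\sum_{\|a\|_\infty<5q}\Big|\sum_{k\in[q]^{n-2}}u_ke(-\alpha\,a\cdot k)\Big|^2\ge\sum_k|u_k|^2\qquad(\alpha\in E)\tag{1.4}$$

The matrix $Z_{vv'}=\int_Ee(\alpha(v-v'))\,d\alpha$, $v,v'\in[M]$, satisfies $0\le Z\le I$ and has diagonal $|E|$. Apply the paving theorem to $Z-|E|I$. Each resulting set $A$ satisfies

$$\int_E\Big|\sum_{v\in A}u_ve(\alpha v)\Big|^2d\alpha\ge\frac14\sum_{v\in A}|u_v|^2\tag{1.5}$$

For $G$ on $[q]^{n-2}\times A$, define the discrete Radon transform $\mathcal RG(a,t)=\sum_{v-a\cdot k=t}G(k,v)$. By Parseval's identity, followed by equations 1.4 and 1.5,

$$\|\mathcal RG\|_2^2=\int_0^1\sum_a\Big|\sum_ke(-\alpha\,a\cdot k)\sum_vG(k,v)e(\alpha v)\Big|^2d\alpha\ge\frac14\|G\|_2^2$$

Thus $w=\mathcal R(\mathcal R^*\mathcal R)^{-1}g$ is real and satisfies $\mathcal R^*w=g$ and $\|w\|_2\le2\|g\|_2$. Take $g_a(t)=w(a,t)$. This vanishes unless $t$ is one of the numbers $v-a\cdot k$. ∎

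**Lemma 3.** *Let $n\ge3$, let $\sigma$ have order $s$, and let $\beta\in C^{s+1}(\mathbb R)$ be supported in $[-1/4,1/4]$ with $0\le\beta\le1$. For every integer $M\ge2$, every $S\subset[M]^n$ and every $\eta\in(0,1]$, the function*

$$\beta_S(y)=\sum_{m\in S}\ \prod_{p=1}^n\beta(y_p-m_p)$$

*is approximated within $\eta$ on all of $\mathbb R^n$ by a network of type $\sigma$ with two hidden layers and at most*

$$C\eta^{-1/s}M^{n/2}(\log M)^{-1/2}$$

*hidden units, where $C$ is independent of $M,S,\eta$. Only the parameters of the second hidden layer depend on $S$. For the three particular functions in Lemma 1, all parameters are bounded by $(M/\eta)^C$.*

*Proof.* Put

$$\ell=\lceil\tfrac14\log_2M\rceil,\quad R=\lceil M/\ell\rceil,\quad q=\lfloor M^{1/2}\ell^{-1/(2n-4)}\rfloor,\quad P=40n\lceil M/q\rceil$$

Then $1\le q\le\sqrt M$ and $P\ge40nq$, and $q^{n-2}$ has the order $M^{(n-2)/2}\ell^{-1/2}$. Regard $S$ as a subset of

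$$\Gamma=[qP]^{n-2}\times[8M]\times[R\ell]$$

whose sides are $O(M)$. Write $y=(y',y_n)$.

*Columns and families.* A column is specified by a point $z\in[qP]^{n-2}\times[8M]$. Partition these points into the families

$$F=\{(u+Pk,\ u'+8v):k\in[q]^{n-2},\ v\in A\}$$

where $u\in[P]^{n-2}$, $u'\in[8]$, and $A$ is one of the sets of Lemma 2. There are $O(P^{n-2})$ families. Each is a product set $F_1\times\dots\times F_{n-1}$.

*Patterns.* Let $T=R+\lceil2^\ell\ln(2|\Gamma|)\rceil$. Since $2^\ell\le2M^{1/4}$, we have $T=O(R)$. We claim that there are strings $\xi_j\in\{0,1\}^{[R\ell]}$, $j\in[T]$, and for each column $z$ a permutation $\pi_z$ of $[T]$, such that for $m\in[R\ell]$

$$\pi_z(j)=\lfloor m/\ell\rfloor\quad\Longrightarrow\quad\xi_j(m)=\mathbf 1\{(z,m)\in S\}\tag{1.6}$$

Choose all bits of the strings independently and uniformly, and cut $[R\ell]$ into $R$ consecutive blocks of length $\ell$. For a fixed $z$, go through the blocks in order. Assign to block $i$ the first unused $j$ for which $\xi_j$ agrees on that block with the column $z$ of $S$, and put $\pi_z(j)=i$.

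Earlier assignments depend only on earlier blocks, and at least $T-R$ indices are unused. So a given step fails with probability at most $(1-2^{-\ell})^{T-R}\le1/(2|\Gamma|)$. All columns together take at most $|\Gamma|$ steps, so for some strings no step fails. Extend each $\pi_z$ to a permutation. This proves the claim.

The number $W$ of pairs $(F,j)$ satisfies

$$W\le CP^{n-2}R\le CM^{n/2}\ell^{-1/2}\tag{1.7}$$

*The first hidden layer.* A steepness $\kappa$ will be chosen last. Put

$$\zeta=\sup_{|t|\ge1/8}|\sigma(\kappa t)-\mathbf 1\{t\ge0\}|$$

which tends to 0 as $\kappa\to\infty$. We write $\approx$ for equality up to $M^C\zeta$. We need four kinds of affine combinations of first-layer units.

The first kind are functions $g_{Fj}$ with $|g_{Fj}|\le M^C$ everywhere and

$$g_{Fj}(y)\approx\pi_z(j)\qquad\text{if } z\in F\text{ and }\|y'-z\|<1/2\tag{1.8}$$

To construct them, apply Lemma 2 to $(k,v)\mapsto\pi_z(j)$, where $z=(u+Pk,u'+8v)$. With $t_0=M+5nq^2=O(M)$, write

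$$g_a(t)=\sum_{|i|\le t_0}\big(g_a(i)-g_a(i-1)\big)\mathbf 1\{t\ge i\}\qquad(|t|\le t_0)$$

Consider the linear forms

$$\lambda_a(y')=\frac{y_{n-1}}8-\frac1P\sum_{p\le n-2}a_py_p$$

which do not depend on the family. If $\|y'-z\|<1/2$, then

$$|\lambda_a(y')-\lambda_a(u,u')-(v-a\cdot k)|\le\frac1{16}+\frac{5nq}{2P}\le\frac18$$

Choose $\tau\in\frac12\mathbb Z$, depending on $a$ and $F$, with $\lambda_a(u,u')-\tau\in[1/4,3/4]$. Then $\lambda_a(y')-\tau-i$ is at least $1/8$ when $v-a\cdot k\ge i$, and at most $-1/8$ otherwise. Replacing each $\mathbf 1\{v-a\cdot k\ge i\}$ in equation 1.3 by $\sigma(\kappa(\lambda_a(y')-\tau-i))$ gives $g_{Fj}$.

Every threshold $\tau+i$ lies in $\frac12\mathbb Z\cap[-CM,CM]$. Hence **all** the functions $g_{Fj}$ are built from one set of

$$O(q^{n-2}M)=O(M^{n/2}\ell^{-1/2})\tag{1.9}$$

units, and this set does not depend on $S$.

The second kind is the block counter

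$$d(y)=\sum_{i=1}^{R-1}\sigma\big(\kappa(y_n-i\ell+\tfrac12)\big)$$

We have $0\le d\le R$, and $d(y)\approx\lfloor m/\ell\rfloor$ if $m\in[R\ell]$ and $|y_n-m|\le1/4$.

The third kind detects the gaps of a family:

$$\chi_F(y)=\sum_{p<n}\Big(1-\sum_{m\in F_p}\big[\sigma(\kappa(y_p-m+\tfrac38))-\sigma(\kappa(y_p-m-\tfrac38))\big]\Big)$$

Each square bracket is at most 1. It is $\approx1$ for $|y_p-m|\le1/4$ and $\approx0$ for $|y_p-m|\ge1/2$. So $\chi_F(y)\approx0$ when $\operatorname{dist}(y',F)\le1/4$. Since $F$ is a product set, $\chi_F(y)\ge1/2$ when $\operatorname{dist}(y',F)\ge1/2$, provided $M^C\zeta$ is small. The functions $d$ and $\chi_F$ together use $O(M)$ units.

The fourth kind approximates the functions

$$b_{Fjp}(y)=\sum_{m\in F_p}\beta(y_p-m)\quad(p<n),\qquad b_{Fjn}(y)=\sum_{m\in[R\ell]}\xi_j(m)\beta(y_n-m)$$

which take values in $[0,1]$. Put $\theta=\eta/(W+|\Gamma|)$ and replace $\beta$ by a function $\tilde\beta$ satisfying equation 1.2. The resulting functions satisfy $|\tilde b_{Fjp}-b_{Fjp}|\le C\eta$. Together they use $O(M\eta^{-1/s})$ units.

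*The second hidden layer.* Fix a smooth function $\varphi$, supported in $[-1,n+1]$, with $\varphi(t)=t^n/n!$ on $[0,n]$. For $U\in\mathbb R$ and $b\in[0,1]^n$ put

$$\Phi(U,b)=\sum_{I\subset\{1,\dots,n\}}(-1)^{n-|I|}\varphi\Big(U+\sum_{p\in I}b_p\Big)$$

The polarization identity, the support of $\varphi$, and cancellation in pairs give

$$\Phi(0,b)=\prod_pb_p,\qquad\Phi(U,b)=0\ \text{ if }|U|\ge n+1\text{ or some }b_p=0\tag{1.10}$$

Define

$$U_{Fj}=(n+1)(d-g_{Fj})+\mu\chi_F$$

Choose $\mu\le M^C$, independently of $S$ and $\kappa$, so that $U_{Fj}\ge W$ wherever $\chi_F\ge1/2$. Then choose $\kappa$ so that $\zeta\le\eta M^{-C}$, with $C$ so large that the errors denoted by $\approx$ change each $U_{Fj}$ by at most $\eta/(4W)$. With $\tilde\varphi$ as in equation 1.2, the network is

$$\mathcal N=\sum_{F,j}\ \sum_{I\subset\{1,\dots,n\}}(-1)^{n-|I|}\,\tilde\varphi\Big(U_{Fj}+\sum_{p\in I}\tilde b_{Fjp}\Big)\tag{1.11}$$

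Its second hidden layer has $O(W\eta^{-1/s})$ units. Since $n\ge3$, we have $M=O(M^{n/2}\ell^{-1/2})$, so equations 1.7 and 1.9 give the stated total. The first layer and the output weights do not depend on $S$. For the three particular functions, $\kappa=O(\log(M/\eta))$ suffices, and Lemma 1 and the bounds above show that all parameters are at most $(M/\eta)^C$.

*The error.* At every point $y$,

$$\sum_{F,j}\frac1{1+U_{Fj}(y)^2}\le C\tag{1.12}$$

Indeed, the families at distance at least $1/2$ from $y'$ contribute at most $W/(1+W^2)$. At most one family is closer. For that family, equation 1.8 and the injectivity of $\pi_z$ show that the numbers $U_{Fj}(y)$, $j\in[T]$, are at least 1 apart.

The functions $\tilde b_{Fjp}$ are uniformly bounded, and $\varphi$ is Lipschitz with compact support. So by equation 1.2, removing the tildes from one term of equation 1.11 changes it by at most $C\eta/(1+U_{Fj}^2)+\theta$. By equation 1.12,

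$$\Big|\mathcal N-\sum_{F,j}\Phi(U_{Fj},b_{Fj})\Big|\le C\eta,\qquad b_{Fj}=(b_{Fj1},\dots,b_{Fjn})$$

It remains to compare this sum with $\beta_S$. If $\operatorname{dist}(y,\Gamma)>1/4$, every vector $b_{Fj}(y)$ has a zero coordinate, so both the sum and $\beta_S(y)$ vanish.

Otherwise $y$ is within $1/4$ of a point $(z,m)\in\Gamma$. For the families not containing $z$, the vectors $b_{Fj}(y)$ again have a zero coordinate. For the family containing $z$,

$$\big|U_{Fj}(y)-(n+1)\big(\lfloor m/\ell\rfloor-\pi_z(j)\big)\big|\le\eta/(4W)$$

Since $\Phi$ is Lipschitz, equation 1.10 shows that the sum is within $C\eta$ of $\prod_pb_{Fjp}(y)$, where $j$ is the index with $\pi_z(j)=\lfloor m/\ell\rfloor$. By equation 1.6 this product equals $\beta_S(y)$. Replacing $\eta$ by $\eta/C$ completes the proof. ∎

*Proof of Theorem 1.* Let $B$ be the cardinal B-spline of an integer order $\nu\ge\max(r,s+3)$. It belongs to $C^{s+1}$, is nonnegative and supported in $[0,\nu]$, and its integer translates sum to 1. Let $V_j$ be the space of sums

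$$\sum_{m\in\mathbb Z^n}c_m\prod_pB(2^jx_p-m_p)$$

with bounded coefficients. We use three standard facts (see Schumaker 1981), with norms taken over $\mathbb R^n$. The spaces are nested, $V_j\subset V_{j+1}$. The coefficients of an element of $V_j$ are bounded by $C$ times its supremum norm. Every $f\in\mathcal H_r$ is within $C2^{-jr}$ of some $v_j\in V_j$.

Put $f_{-1}=0$. Obtain $f_j-f_{j-1}\in V_j$ by rounding the coefficients of $v_j-f_{j-1}$ to integer multiples of $2^{-jr}$. Then $\|f_j-v_j\|\le2^{-jr}$, and so $\|f_j-f\|\le C2^{-jr}$. The coefficients of $2^{jr}(f_j-f_{j-1})$ are therefore integers bounded by a constant independent of $j$ and $f$.

On the cube only the indices with $-\nu<m_p<2^j$ matter. Write the integer coefficients as a signed sum of a fixed number of indicators of sets, and split each set according to the residues of the $m_p$ modulo $2\nu$. After an affine change of variables, each piece is a function $\beta_S$, with $\beta(t)=B(2\nu t+\nu/2)$ and $M=2^{j+1}$. The number of pieces, their signs, and the changes of variables do not depend on $f$.

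For $0\le j\le J$, apply Lemma 3 to these pieces with accuracy $\eta_j$, and place all the networks side by side. The error and the number of units are at most

$$C2^{-Jr}+C\sum_{j\le J}2^{-jr}\eta_j\qquad\text{and}\qquad C\sum_{j\le J}\eta_j^{-1/s}\,2^{jn/2}(j+1)^{-1/2}$$

Fix $\rho$ strictly between $r$ and $sn/2$.

If $r<sn/2$, take $\eta_j=2^{-(J-j)\rho}$. The error is $O(2^{-Jr})$. Since $(J+1)/(j+1)\le J-j+1$, the number of units is at most

$$C\,\frac{2^{Jn/2}}{\sqrt{J+1}}\sum_{i\ge0}\sqrt{i+1}\;2^{-i(n/2-\rho/s)}\le C\,\frac{2^{Jn/2}}{\sqrt{J+1}}$$

If $r>sn/2$, take $\eta_j=2^{-Jr+j\rho}\le1$. The error is again $O(2^{-Jr})$, and the number of units is $O(2^{Jr/s})$.

In both cases take the least $J$ for which the error bound is at most $\epsilon$. The assertions about the weights follow from Lemma 3. ∎

*Proof of Theorem 2.* Put $\delta=(N^2\log N)^{-1/n}$ and $\omega=\omega_f(\delta)$. We may assume $\omega>0$. On the cube, $|f(x)-f(z)|\le\omega(1+\|x-z\|/\delta)$. Hence

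$$f^*(x)=\min_{z\in[0,1]^n}\big(f(z)+\omega\|x-z\|/\delta\big)$$

is within $\omega$ of $f$ there, and it has Lipschitz constant $\omega/\delta$. The function $(\delta/\omega)(f^*-f^*(0))$, truncated to $[-1,1]$, belongs to $\mathcal H_1$ and is unchanged on the cube.

Apply Theorem 1 to it with $r=s=1$ and $\epsilon=C'\delta$. For a suitable $C'$ and all large $N$, at most $N$ units are used. Scaling back gives an error of at most $(1+C')\omega$. For the finitely many remaining $N$, the constant $f(0)$ suffices. ∎

*Proof of Theorem 3.* Divide the cube into $X=m^n$ equal cubes and put in each a smooth bump of height $\pm cm^{-r}$. For small $c$, all these functions belong to $\mathcal H_r$. Take the largest $m$ with $cm^{-r}\ge2\epsilon$, so that $X$ has the order $\epsilon^{-n/r}$. The networks must then realize all $2^X$ sign patterns at the centers, with values at least $\epsilon$ in absolute value.

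We may assume $N\le X$. After inserting zero weights, the networks of a given kind share one architecture with $w=O(N^2)$ parameters. For the first kind, order the units and allow all forward connections. With one hidden layer, $w=O(N)$. Both bounds involving $N_r$ will follow from

$$X\le Cw\log X$$

For the first kind, a threshold unit with $p$ inputs yields at most $(X+1)^{p+1}$ patterns on $X$ points once the patterns of the earlier units are fixed (Cover 1965). Multiplying over the units and the sign of the output gives $2^X\le(X+1)^w$.

For the second kind, a ReLU architecture of fixed depth with $w$ parameters has VC dimension $O(w\log w)$ (Bartlett *et al.* 2019). Ramps are covered by doubling the units.

For the third kind, the output on the cube is a Lipschitz function of the parameters, with constant at most $\epsilon^{-C}$. The parameter set can thus be divided into at most $\epsilon^{-Cw}$ cells, within each of which outputs differ by less than $2\epsilon$. Different sign patterns require different cells, so $2^X\le\epsilon^{-Cw}$.

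Finally, along the edge $(t,0,\dots,0)$ of the cube, the first layer of a threshold network changes at no more than $N$ points. The output is therefore constant on an interval of length at least $1/(N+1)$. Approximating $\frac12\sin x_1\in\mathcal H_r$ forces $N\ge c/\epsilon$. ∎

In the cases where Theorems 1 and 3 meet, the worst-case number of hidden units is governed by the $\epsilon$-entropy $H$ of the class. One hidden layer needs at least the order $H/\log H$, and two need exactly the order $\sqrt{H/\log H}$. We have not determined the order for two variables, for threshold units at $r=n/2$, or for ReLU units with $r\ge n$. For logistic units, our lower bound leaves open whether weights of superpolynomial size can do better.
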